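\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bR}{\mathbf R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Delay Compensation by Regular Feedback\\ for Optimizable Linear Systems}
\author{Claude}
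\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the compensation of known constant delays for a linear system $(A,B,C)$ on Hilbert spaces, where $A$ generates an arbitrary $C_0$-semigroup and $B$, $C$ are admissible. For every positive input delay, we prove that the delayed system is exponentially stabilizable by a regular state feedback if and only if $(A,B)$ is optimizable, that is, satisfies the finite cost condition. Neither a group nor a regular stabilizer of $(A,B)$ is needed. The feedback combines a predictor with an invertible filter whose memory does not exceed the delay. It has a positive dead time and attains every decay rate attainable without delay. For each initial state, its quadratic cost can be made arbitrarily close to the minimum. For a well-posed system with any positive output delay, a regular exponentially convergent Luenberger-like observer exists if and only if $(A,C)$ is estimatable. When both delays are positive, the two conditions together characterize exponential stabilizability by a regular output feedback controller. The state feedback is computed for a one-dimensional half-wave equation.
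\end{abstract}

\section{Introduction}

Actuators and sensors rarely act without delay, and prediction is the classical remedy. For finite-dimensional plants it goes back to Smith \cite{Smith}. It was later developed through spectrum assignment \cite{MO}, reduction \cite{Artstein} and backstepping \cite{KS}. For infinite-dimensional plants, much of the literature uses a special structure. Reaction-diffusion equations with input delay are treated in \cite{Krstic,PT}, diagonal systems with finitely many unstable modes in \cite{LP}, and abstract parabolic systems in \cite{DTV}. Output delays are compensated for collocated well-posed systems in \cite{GM} and for systems with a bounded control operator in \cite{MG}. A related recent result, for a state delay and an immediately compact semigroup, is \cite{MWY}.

The work closest to ours is that of Feng \cite{Feng}, who formulates delay compensation within the class of regular linear systems. His Theorem 5.1 turns a regular stabilizer of $(A,B)$ into a stabilizing feedback for the delayed system. The construction uses $e^{-At}$, so $A$ must generate a group. His observer \cite[Theorem 7.1 and Corollary 7.1]{Feng} starts from a regular detector of $(A,C)$ and also uses the group. It is obtained under an additional range condition, or for almost every delay.

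An obvious necessary condition for exponential stabilization is optimizability \cite{WR}: each initial state admits a square integrable input producing a square integrable state. Mikkola \cite{Mik06} proved that this condition yields a \emph{well-posed} stabilizing state feedback, and his theorem applies to delayed systems too. It does not give a \emph{regular} feedback. Indeed, the spectral factors of quadratic optimal control can be irregular even for a regular plant \cite{WW}. Regularity is what justifies the formulas $u=K_\Lambda z$ and $A+BK_\Lambda$, and it is part of the definition of stabilizability in \cite{WC,Feng}.

In this paper we show that any positive delay closes the gap between optimizability and regular stabilizability. We consider
\begin{equation}\label{plant}
\dot z(t)=Az(t)+Bu(t-\tau),\qquad y(t)=Cz(t-\mu),
\end{equation}
with Hilbert state, input and output spaces $Z$, $U$ and $Y$. The operator $A$ generates a $C_0$-semigroup, $B$ and $C$ are admissible, and $\tau,\mu>0$ are known. Whenever the output is used, the delay-free system is assumed to be well-posed.

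Our main result is Theorem \ref{main}. For each $\gamma\ge0$, the input-delayed system has a regular state feedback with closed-loop growth bound less than $-\gamma$ if and only if $(A+\gamma,B)$ is optimizable. Thus the hypotheses of \cite[Theorem 5.1]{Feng} are replaced by a necessary and sufficient condition, on the same state space. The conclusion is also stronger than regularity. The transfer function of the feedback is $O(e^{-\delta\re s})$ for some $\delta>0$, so the control is computed in steps of length $\delta$ without solving any implicit equation. In addition, the optimal quadratic cost is approached for each initial state. Corollary \ref{general} extends the equivalence to multiple and distributed input delays. Theorems \ref{obs} and \ref{outfb} give the corresponding equivalences for observers and for output feedback. We make no claim of robustness to errors in the delays.

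The idea can be seen from one identity. Let $G$ be the open-loop transfer function of a well-posed stabilizing feedback for $(A,B)$, and let $M=(I-G)^{-1}$. Let $w$ be the difference between the control and the predicted feedback signal; this is the backstepping variable of \cite{KS}. The usual predictor imposes $w=0$. Its transfer function is again $G$, so it inherits any irregularity of $G$. We impose instead $\bR w=0$, where $\bR$ is a filter with transfer function $R$. The transfer function of the feedback becomes
\begin{equation}\label{idea}
I-R(s)(I-G(s))=(M(s)-R(s))M(s)^{-1}.
\end{equation}
The filter needs three properties. Its memory must not exceed $\tau$, so that the law is a state feedback. Its inverse must be stable, so that $w$ decays. Its impulse response must agree with that of $M$ near $t=0$, so that \eqref{idea} has a dead time. We prove that such a filter always exists. Low-pass filters have been added to finite-dimensional predictors before, to make their numerical implementation safe \cite{MM}. Here the filter has a different purpose and adds no state variable.

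Section \ref{back} collects the background, and Section \ref{filter} constructs the filter. The input delay compensator is designed in Section \ref{input}, the observer in Section \ref{observer}, and the output feedback in Section \ref{output}. Section \ref{appl} treats a half-wave equation. Two duality lemmas are placed in the Appendix.

\section{Background on well-posed and regular linear systems}\label{back}

All spaces are complex Hilbert spaces. We write $\C_\alpha=\{s:\re s>\alpha\}$. The growth bound of $e^{At}$ is $\omega(A)$, and $\tilde A\in\cL(Z,[D(A^*)]')$ is the extension of $A$. Throughout, $\gamma\geq0$, and $L^2_\gamma$ is the space of functions on $(0,\infty)$ with
\[
\|f\|_\gamma=\|e^{\gamma\,\cdot}f\|_{L^2(0,\infty)}<\infty .
\]

A \emph{control system} is a pair $(A,B)$, where $A$ generates a $C_0$-semigroup on $Z$ and $B\in\cL(U,[D(A^*)]')$ is admissible. For $z_0\in Z$ and $u\in L^2_{\rm loc}([0,\infty);U)$, its trajectory is
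\[
z(t)=e^{At}z_0+\int_0^te^{\tilde A(t-r)}Bu(r)\,dr .
\]
Conversely, a linear time-invariant family of continuous trajectories satisfying $\|z(t)\|\le c_t(\|z_0\|+\|u\|_{L^2(0,t)})$ comes from a unique control system \cite{W89}.

A \emph{well-posed output} of $(A,B)$ is a linear map $(z_0,u)\mapsto y=\cO(z_0,u)\in L^2_{\rm loc}([0,\infty);Y)$ such that, for every $t>0$,
\begin{align}
\|y\|_{L^2(0,t)}&\le c_t\big(\|z_0\|+\|u\|_{L^2(0,t)}\big),\label{W1}\\
y(t+\cdot)&=\cO\big(z(t),u(t+\cdot)\big).\label{W2}
\end{align}
Then $(A,B,\cO)$ is a well-posed linear system in the usual sense. The $\Lambda$-extension of $C\in\cL(D(A),Y)$ is $C_\Lambda z=\lim_{\lambda\to+\infty}C\lambda(\lambda-A)^{-1}z$, defined where the limit exists. A triple $(A,B,C)$ with admissible $B$ and $C$ is \emph{regular} if $C_\Lambda(s-\tilde A)^{-1}B$ exists and is bounded on some right half-plane.

The following facts are standard; see \cite{CW89,W94a,W94b,Staffans,TW}.

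\begin{proposition}\label{facts}
Let $(A,B,\cO)$ be a well-posed linear system.
\begin{itemize}
\item[(a)] There is a unique admissible $C\in\cL(D(A),Y)$ with $\cO(z_0,0)=Ce^{A\cdot}z_0$ for $z_0\in D(A)$. The map $u\mapsto\cO(0,u)$ has a transfer function $G$, which is bounded on $\C_\alpha$ for each $\alpha>\omega(A)$ and satisfies $G'(s)=-C(s-\tilde A)^{-2}B$. Conversely, an admissible $C$ and a solution $G$ of this equation that is bounded on a right half-plane determine a well-posed output.

\item[(b)] The triple $(A,B,C)$ is regular if and only if $G(\lambda)$ has a strong limit as $\lambda\to+\infty$. If the limit is zero, then $G(s)=C_\Lambda(s-\tilde A)^{-1}B$ and $y(t)=C_\Lambda z(t)$ almost everywhere.

\item[(c)] Let $N\in\cL(Y,U)$ be an admissible feedback operator, meaning that $(I-NG)^{-1}$ exists and is bounded on a right half-plane. Then $u=N\cO(z_0,u)+v$ has a unique solution $u\in L^2_{\rm loc}$ for all $z_0\in Z$ and $v\in L^2_{\rm loc}$. The resulting $z$ and $y$ are the state and output of a well-posed system with input $v$ and transfer function $G(I-NG)^{-1}$. If the limit in {\rm(b)} is zero, the closed-loop generator is $A+BNC_\Lambda$, with domain $\{z\in D(C_\Lambda):\tilde Az+BNC_\Lambda z\in Z\}$.

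\item[(d)] The operators $(A^*,C^*,B^*)$ and the function $G(\bar s)^*$ define a well-posed system, called the dual. If $N$ is admissible for the original system, then $N^*$ is admissible for the dual, and the two closed-loop semigroups are adjoint to each other.

\item[(e)] $\|(s-\tilde A)^{-1}B\|+\|C(s-A)^{-1}\|=O((\re s)^{-1/2})$ as $\re s\to\infty$.

\item[(f)] If $\omega(A)<-\gamma$, then $\|z\|_\gamma+\|y\|_\gamma\le c(\|z_0\|+\|u\|_\gamma)$. Conversely, if $e^{A\cdot}z_0\in L^2_\gamma$ for every $z_0$, then $\omega(A)<-\gamma$ (Datko's theorem).
\end{itemize}
\end{proposition}

We call a well-posed system \emph{strictly proper} if $\sup_{s\in\C_\alpha}\|G(s)\|\to0$ as $\alpha\to\infty$. Such a system is regular, with $y=C_\Lambda z$. Every bounded $N$ is an admissible feedback operator for it, and its dual and its closed-loop systems are again strictly proper.

\begin{definition}\label{defstab}
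An operator $K\in\cL(D(A),U)$ is a \emph{regular $\gamma$-stabilizer} of $(A,B)$ if $(A,B,K)$ is regular, $I$ is an admissible feedback operator for $K_\Lambda(s-\tilde A)^{-1}B$, and $\omega(A+BK_\Lambda)<-\gamma$. It has \emph{dead time} $\delta>0$ if, on some right half-plane,
\[
\|K_\Lambda(s-\tilde A)^{-1}B\|\le ce^{-\delta\re s}.
\]
A \emph{regular $\gamma$-detector} $F\in\cL(Y,[D(A^*)]')$ of $(A,C)$, and its dead time, are defined by the same conditions with $(A,F,C)$ in place of $(A,B,K)$.
\end{definition}

\begin{definition}\label{defopt}
The pair $(A,B)$ is \emph{$\gamma$-optimizable} if for every $z_0\in Z$ there is $u\in L^2_\gamma$ such that $z\in L^2_\gamma$. The pair $(A,C)$ is \emph{$\gamma$-estimatable} if $(A^*,C^*)$ is $\gamma$-optimizable.
\end{definition}

For $\gamma=0$, the stabilizers and detectors of Definition \ref{defstab} are those of \cite{WC,Feng}, and Definition \ref{defopt} is that of \cite{WR}. A null controllable pair is $\gamma$-optimizable for every $\gamma$.

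\begin{proposition}[Mikkola \cite{Mik06}]\label{mik}
Let $(A,B)$ be $\gamma$-optimizable. Then $(A,B)$ has a $U$-valued well-posed output $\cO$ for which $I$ is an admissible feedback operator and the closed-loop growth bound is less than $-\gamma$. It can be chosen optimal: for each $z_0$, the solution of $u=\cO(z_0,u)$ minimizes $\|z\|_\gamma^2+\|u\|_\gamma^2$.
\end{proposition}

The result in \cite{Mik06} is the case $\gamma=0$. In general, let $\cO'$ be the output it provides for $(A+\gamma,B)$, and put $\cO(z_0,u)=e^{-\gamma\cdot}\cO'(z_0,e^{\gamma\cdot}u)$.

\section{Finite-memory filter}\label{filter}

Bounded holomorphic functions $R:\C_0\to\cL(U)$ correspond isometrically to causal shift-invariant bounded operators $\bR$ on $L^2(\R;U)$. By causality, $\bR$ also acts on locally square integrable functions whose support is bounded below. If $R$ is bounded and holomorphic on $\C_{-\gamma}$, then $\bR$ is bounded on $L^2_\gamma$, with norm at most $\sup_{\C_{-\gamma}}\|R\|$.

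\begin{lemma}\label{lemfilter}
Let $\gamma'>0$ and $\beta\ge0$. Suppose that $M:\C_{-\gamma'}\to\cL(U)$ is bounded and holomorphic, and that $M^{-1}$ exists and is bounded on $\C_\beta$. Then there are constants $h_0,c_0>0$ and $\kappa\in(0,1)$ with the following property. For every $h\in(0,h_0]$, there is a holomorphic $R:\C_{-\gamma'}\to\cL(U)$ such that:
\begin{itemize}
\item[(i)] $R(s)$ is invertible, and $\|R(s)\|,\|R(s)^{-1}\|\le c_0$, for $s\in\C_{-\gamma'}$;
\item[(ii)] if $f=0$ on $(t_1-h,t_2)$, where $t_1<t_2\le\infty$, then $\bR f=0$ on $(t_1,t_2)$;
\item[(iii)] $\|M(s)-R(s)\|\le c_0e^{-\kappa h\re s}$ for $s\in\C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $m_0=\sup_{\C_{-\gamma'}}\|M\|$ and $m_1=\sup_{\C_\beta}\|M^{-1}\|$, so that $m_0m_1\ge1$. Write each scalar function $f\in H^1(\R)$ as $f(t)=\int_\R g_f(\xi)e^{-i\xi t}d\xi$. The Cauchy--Schwarz inequality and Plancherel's theorem give
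\begin{equation}\label{wiener}
\|g_f\|_{L^1}\le\Big(\pi\int_\R(1+\xi^2)|g_f(\xi)|^2d\xi\Big)^{1/2}\le\|f\|_{H^1}.
\end{equation}
For $E(t)=e^{-|t|}$ we have $g_E(\xi)=1/(\pi(1+\xi^2))$.

The functions $\min\{1,(E-\varepsilon)_+/(1-2\varepsilon)\}$ have compact support and equal $1$ near $0$. By dominated convergence they tend to $E$ in $H^1(\R)$ as $\varepsilon\downarrow0$. Mollifying one of them, we obtain $\chi\in C_c^\infty(\R)$ and $0<\ell_1<\ell_2$ with
\begin{equation}\label{chi}
\chi=1\ \text{on }[-\ell_1,\ell_1],\qquad
\operatorname{supp}\chi\subset[-\ell_2,\ell_2],\qquad
\|\chi-E\|_{H^1}\le\frac1{2m_0m_1}.
\end{equation}
Set $\kappa=\ell_1/\ell_2$, $h_0=\ell_2/(\beta+\gamma')$ and $c_0=\max\{3m_0,2m_1\}$. For $0<h\le h_0$, let $a=\ell_2/h$ and define
\begin{equation}\label{Rdef}
R(s)=\int_\R g_\chi(\xi)M(s+ia\xi)\,d\xi,\qquad s\in\C_{-\gamma'}.
\end{equation}
This function is holomorphic because $g_\chi\in L^1$ and $M$ is bounded.

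\emph{Proof of (i).} The Poisson formula for a half-plane gives
\[
\int_\R g_E(\xi)M(s+ia\xi)\,d\xi=M(s+a).
\]
Hence, by \eqref{wiener} and \eqref{chi},
\[
\|R(s)-M(s+a)\|\le m_0\|g_\chi-g_E\|_{L^1}\le\frac1{2m_1}.
\]
Since $a\ge\beta+\gamma'$, we have $s+a\in\C_\beta$, and so $\|M(s+a)^{-1}\|\le m_1$. A Neumann series shows that $R(s)$ is invertible with $\|R(s)^{-1}\|\le2m_1$. Also $\|R(s)\|\le m_0+1/(2m_1)\le2m_0$.

\emph{Proof of (ii).} Fix $v,v'\in U$. The function $\langle M(s)v,v'\rangle$ is the Laplace transform of a tempered distribution $m$ supported in $[0,\infty)$. On the imaginary axis, \eqref{Rdef} is the convolution formula for the Fourier transform of a product. Therefore $\langle R(s)v,v'\rangle$ is the transform of $\chi(a\,\cdot)m$, and this distribution is supported in $[0,h]$. It follows that $\bR(f_1v)$ vanishes on $(t_1,\infty)$ for every scalar $f_1\in C_c^\infty(-\infty,t_1-h)$. By density, the same holds for every function in $L^2(-\infty,t_1-h;U)$. Together with causality, this proves (ii).

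\emph{Proof of (iii).} The distribution $(1-\chi(a\,\cdot))m$ is supported in $[\kappa h,\infty)$. Thus the operator with transfer function $M-R$ remains causal after a time advance by $\kappa h$. Its norm is at most $3m_0$. Hence $e^{\kappa hs}(M(s)-R(s))$ is bounded by $3m_0$ on $\C_0$.
\end{proof}

\section{Input delay compensator design}\label{input}

Let $(A,B)$ be a control system and let $\tau>0$. As in \cite{KS,Feng}, we put $\phi(x,t)=u(t-x)$ and write the delayed system as
\begin{equation}\label{insys}
\left\{\begin{array}{l}
\dot z(t)=Az(t)+B\phi(\tau,t),\\[1mm]
\phi_t(x,t)+\phi_x(x,t)=0,\quad x\in(0,\tau),\\[1mm]
\phi(0,t)=u(t),
\end{array}\right.
\end{equation}
in the state space $\cZ_\tau(U)=Z\times L^2(0,\tau;U)$. Given an initial state $(z_0,\phi_0)$, we always extend the input to $(-\tau,\infty)$ by $u(-x)=\phi_0(x)$. The solution is then $\phi(x,t)=u(t-x)$, together with the trajectory $z$ of $(A,B)$ for the input $u(\cdot-\tau)$. These solutions define a control system $(\cA_\tau,\cB_\tau)$. Its generator is
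\[
\cA_\tau(z,\phi)=(\tilde Az+B\phi(\tau),-\phi'),
\]
defined when $\phi\in H^1(0,\tau;U)$, $\phi(0)=0$ and $\tilde Az+B\phi(\tau)\in Z$.

Suppose that $(A,B)$ is $\gamma$-optimizable. Let $\cO$ be a stabilizing output as in Proposition \ref{mik}, with transfer function $G$. The function
\[
M=(I-G)^{-1}=I+G(I-G)^{-1}
\]
is the identity plus the closed-loop transfer function. By Proposition \ref{facts}(a), it extends to a bounded holomorphic function on $\C_{-\gamma'}$ for some $\gamma'>\gamma$. Its inverse $I-G$ is bounded on a right half-plane. Lemma \ref{lemfilter} therefore applies, with constants $h_0,c_0,\kappa$ independent of $\tau$. We take its filter $\bR$ for
\begin{equation}\label{hrange}
0<h\le\min\{h_0,\tau\}.
\end{equation}

Along a solution of \eqref{insys}, define
\begin{equation}\label{w}
k=\cO\big(z_0,u(\cdot-\tau)\big),\qquad w(t)=u(t)-k(t+\tau)\quad(t>-\tau),
\end{equation}
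and put $w=0$ on $(-\infty,-\tau)$. The proposed feedback signal is
\begin{equation}\label{Oh}
\cO_h\big((z_0,\phi_0),u\big)=(u-\bR w)\big|_{(0,\infty)}.
\end{equation}

\begin{lemma}\label{lemout}
The map $\cO_h$ is a well-posed output of $(\cA_\tau,\cB_\tau)$. Its transfer function is $H=(M-R)M^{-1}$, and $\|H(s)\|\le ce^{-\kappa h\re s}$ on a right half-plane.
\end{lemma}

\begin{proof}
Estimate \eqref{W1} for $\cO$ on $(0,t+\tau)$ gives
\begin{equation}\label{west}
\|w\|_{L^2(-\tau,t)}\le c_t\big(\|z_0\|+\|\phi_0\|+\|u\|_{L^2(0,t)}\big),\qquad t\ge0 .
\end{equation}
Since $\bR$ is bounded and causal, $\cO_h$ satisfies \eqref{W1}.

Next, restart \eqref{insys} from $(z(t_0),\phi(\cdot,t_0))$ with the input $u(t_0+\cdot)$. The extended input is then $u(t_0+\cdot)$ on all of $(-\tau,\infty)$. By \eqref{W2} for $\cO$, the signal $k$ is replaced by $k(t_0+\cdot)$. So the new signal $w^{t_0}$ given by \eqref{w} equals $w(t_0+\cdot)$ on $(-\tau,\infty)$. Because $h\le\tau$, Lemma \ref{lemfilter}(ii) and shift invariance give
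\[
\bR w^{t_0}=(\bR w)(t_0+\cdot)\quad\text{on }(0,\infty).
\]
This proves \eqref{W2} for $\cO_h$.

Finally, let $(z_0,\phi_0)=0$. Then $z(\tau)=0$ and $w=0$ on $(-\infty,0)$, while $w=u-\cO(0,u)$ on $(0,\infty)$. The transfer function of $\cO_h$ is therefore $I-R(I-G)$. Identity \eqref{idea} and Lemma \ref{lemfilter}(iii) finish the proof.
\end{proof}

Let $\cK_h\in\cL(D(\cA_\tau),U)$ be the observation operator of $\cO_h$. For a given initial state, we measure the cost of an input by
\[
J(u)=\int_0^\infty e^{2\gamma t}\big(\|z(t)\|^2+\|u(t-\tau)\|^2\big)\,dt .
\]

\begin{theorem}\label{main}
Let $A$ generate a $C_0$-semigroup on $Z$, let $B$ be admissible, and let $\tau>0$ and $\gamma\ge0$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $(A,B)$ is $\gamma$-optimizable;
\item[(ii)] $(\cA_\tau,\cB_\tau)$ has a regular $\gamma$-stabilizer;
\item[(iii)] $(\cA_\tau,\cB_\tau)$ has a regular $\gamma$-stabilizer with positive dead time.
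\end{itemize}
If they hold, then for every $h$ satisfying \eqref{hrange}, $\cK_h$ is a regular $\gamma$-stabilizer with dead time $\kappa h$. If, in addition, $\cO$ is chosen optimal, then for each initial state in $\cZ_\tau(U)$ the closed-loop inputs $u_h$ satisfy
\begin{equation}\label{cost}
\lim_{h\downarrow0}J(u_h)=\min_{u\in L^2_{\rm loc}}J(u).
\end{equation}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Assume (ii), and start the closed-loop system at $(z_0,0)$. By Proposition \ref{facts}(c) and (f), both $z$ and $u$ belong to $L^2_\gamma$. The input $u(\cdot-\tau)$ then establishes (i).

Assume (i). By Lemma \ref{lemout}, the system $(\cA_\tau,\cB_\tau,\cO_h)$ is strictly proper. Hence $(\cA_\tau,\cB_\tau,\cK_h)$ is regular, its transfer function $\cK_{h\Lambda}(s-\tilde\cA_\tau)^{-1}\cB_\tau$ equals $H(s)$, and $I$ is an admissible feedback operator. The dead time estimate is part of the same lemma. By Proposition \ref{facts}(c), $\cA_\tau+\cB_\tau\cK_{h\Lambda}$ generates a $C_0$-semigroup. Its trajectories are the solutions of \eqref{insys} with $u=\cO_h((z_0,\phi_0),u)$, that is, with
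\begin{equation}\label{Rw}
\bR w=0\quad\text{on }(0,\infty).
\end{equation}
It remains to estimate these trajectories.

Put $w_-=\mathbf 1_{(-h,0)}w$ and $w_+=\mathbf 1_{(0,\infty)}w$. By Lemma \ref{lemfilter}(ii), the values of $w$ before time $-h$ do not affect \eqref{Rw}, and $\bR w_-$ vanishes on $(h,\infty)$. Thus
\[
\bR w_+=-\mathbf 1_{(0,h)}\bR w_-\quad\text{on }\R .
\]
By Lemma \ref{lemfilter}(i), $\bR$ has a causal inverse whose norm on $L^2_\gamma$ is at most $c_0$. Consequently
\begin{equation}\label{wplus}
\|w_+\|_\gamma\le c_0^2e^{\gamma h}\|w\|_{L^2(-h,0)}.
\end{equation}

By \eqref{W2} and \eqref{w}, the function $z(\tau+\cdot)$ is the trajectory of $(A,B)$ from $z(\tau)$ with input $u$, and
\[
u=\cO(z(\tau),u)+w_+\quad\text{on }(0,\infty).
\]
So $z(\tau+\cdot)$ is a trajectory of the delay-free closed-loop system with external input $w_+$. Let $(z^\circ,u^\circ)$ be the state and input of that system for the same initial state $z(\tau)$ and zero external input. Proposition \ref{facts}(f) and \eqref{wplus} give $z^\circ,u^\circ\in L^2_\gamma$ and
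\begin{equation}\label{compare}
\|z(\tau+\cdot)-z^\circ\|_\gamma+\|u-u^\circ\|_\gamma\le c\,\|w\|_{L^2(-h,0)},
\end{equation}
where $c$ does not depend on $h$. Hence $z,u\in L^2_\gamma$. By Fubini's theorem, $t\mapsto\phi(\cdot,t)$ belongs to $L^2_\gamma$ as well. Datko's theorem now gives $\omega(\cA_\tau+\cB_\tau\cK_{h\Lambda})<-\gamma$, which proves (iii).

To prove \eqref{cost}, note that $z$ and $u(\cdot-\tau)$ are fixed on $[0,\tau]$ by the initial state. Therefore
\[
J(u)=J_0+e^{2\gamma\tau}\big(\|z(\tau+\cdot)\|_\gamma^2+\|u\|_\gamma^2\big),
\]
with $J_0$ and $z(\tau)$ independent of $u$. If $\cO$ is optimal, then $u^\circ$ minimizes $J$. By \eqref{west} with $t=0$, the restriction of $w$ to $(-\tau,0)$ is an $L^2$ function determined by the initial state; it does not depend on $h$. The right side of \eqref{compare} thus tends to zero with $h$, and \eqref{cost} follows.
\end{proof}

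\begin{remark}\label{steps}
Because of the dead time, the input applied after time $t$ does not affect $\cO_h$ on $(t,t+\kappa h)$. In closed loop we therefore have the explicit formula
\[
u(t+r)=\cK_{h\Lambda}e^{\cA_\tau r}(z(t),\phi(\cdot,t))\quad\text{for almost every }r\in(0,\kappa h),
\]
which involves only the open-loop semigroup. When $A$ and $B$ are matrices and $\cO(z_0,u)=Kz$, the law \eqref{Rw} reads
\[
w(t)+\int_0^h\chi(ax)Ke^{(A+BK)x}Bw(t-x)\,dx=0,\qquad w(t)=u(t)-Kz(t+\tau).
\]
\end{remark}

\begin{remark}
Suppose that $(A,B)$ already has a regular $\gamma$-stabilizer $K$, and let $\cO(z_0,u)=K_\Lambda z$. The arguments above can then be run with $\bR=I$. The output \eqref{Oh} is well-posed with transfer function $K_\Lambda(s-\tilde A)^{-1}B$, and $w_+=0$ in closed loop. Hence
\[
u(t)=K_\Lambda\Big[e^{A\tau}z(t)+\int_0^\tau e^{\tilde Ax}B\phi(x,t)\,dx\Big]
\]
defines a regular $\gamma$-stabilizer of \eqref{insys}, in general without dead time. This is the feedback of \cite[Theorem 5.1]{Feng}, now for an arbitrary $C_0$-semigroup.
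\end{remark}

We next allow multiple and distributed delays:
\begin{equation}\label{dist}
\dot z(t)=Az(t)+\sum_{j=1}^nB_j\int_{[0,\tau]}u(t-x)\,d\nu_j(x).
\end{equation}
Here each $B_j\in\cL(U,[D(A^*)]')$ is admissible, and each $\nu_j$ is a finite complex Borel measure on $[0,\tau]$. Convolution with $\nu_j$ is bounded from $L^2(-\tau,t)$ to $L^2(0,t)$. Thus \eqref{dist} and $\phi(x,t)=u(t-x)$ define a control system on $\cZ_\tau(U)$. We use a forward-time version of Artstein's reduction \cite{Artstein}, with
\[
B_{\rm r}=\sum_{j=1}^n\int_{[0,\tau]}e^{\tilde A(\tau-x)}B_j\,d\nu_j(x),
\]
where the integrals are taken in the strong sense. The operators $\int e^{A(\tau-x)}d\nu_j(x)$ are bounded and commute with the semigroup. Hence $B_{\rm r}$ and $e^{\tilde A\tau}B_{\rm r}$ are admissible.

\begin{corollary}\label{general}
For system \eqref{dist}, with $\tau>0$ and $\gamma\ge0$, the following are equivalent:
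\begin{itemize}
\item[(i)] $(A,B_{\rm r})$ is $\gamma$-optimizable;
\item[(ii)] for every initial state $(z_0,0)$ there is $u\in L^2_\gamma$ such that $z\in L^2_\gamma$;
\item[(iii)] the system has a regular $\gamma$-stabilizer on $\cZ_\tau(U)$ with positive dead time.
\end{itemize}
\end{corollary}

\begin{proof}
Let $p(t)$ be the value that $z(t+\tau)$ would take if the input were zero after time $t$. It is a bounded linear function of $(z(t),\phi(\cdot,t))$, and
\begin{equation}\label{pz}
\|z(t+\tau)-p(t)\|\le c\|u\|_{L^2(t,t+\tau)}.
\end{equation}
If $u=0$ on $(0,\infty)$, then $p(t)=e^{At}p(0)$. If the initial state is zero, Fubini's theorem in $[D(A^*)]'$ gives
\[
p(t)=\sum_j\int_{[0,\tau]}\int_0^te^{\tilde A(t+\tau-r-x)}B_ju(r)\,dr\,d\nu_j(x)=\int_0^te^{\tilde A(t-r)}B_{\rm r}u(r)\,dr .
\]
By linearity, $p$ is always a trajectory of $(A,B_{\rm r})$ with input $u$.

Assertion (iii) implies (ii) by Proposition \ref{facts}(f). Under (ii), we have $p\in L^2_\gamma$ and $p(0)=e^{A\tau}z_0$. Starting $(A,B_{\rm r})$ at $z_0$, we apply the zero input for a time $\tau$ and then apply $u$. This proves (i).

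Assume (i). Let $(q,v)$ be a state and input of $(A,B_{\rm r})$ in $L^2_\gamma$, with $q(0)=z_0$. For the pair $(A,e^{\tilde A\tau}B_{\rm r})$, the input $v(\cdot-\tau)$, extended by zero, produces from $z_0$ the state $e^{A\tau}q(t-\tau)$ for $t\ge\tau$. This pair is therefore $\gamma$-optimizable. Now set
\[
\zeta(t)=p(t)-\int_{t-\tau}^te^{\tilde A(t-r)}B_{\rm r}u(r)\,dr .
\]
Substituting the variation of constants formula for $p$, we find
\[
\zeta(t)=e^{At}\zeta(0)+\int_0^te^{\tilde A(t-r)}e^{\tilde A\tau}B_{\rm r}u(r-\tau)\,dr .
\]
So the bounded map $(z,\phi)\mapsto(\zeta,\phi)$ sends solutions of \eqref{dist} to solutions of \eqref{insys} for the pair $(A,e^{\tilde A\tau}B_{\rm r})$, with the same input. Compose the output $\cO_h$ for that pair with this map. The result is a well-posed output of \eqref{dist} with the same transfer function $H$. In closed loop, $\zeta,u\in L^2_\gamma$ by Theorem \ref{main}. Then $p\in L^2_\gamma$, and $z\in L^2_\gamma$ by \eqref{pz}. Datko's theorem gives (iii).
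\end{proof}

\begin{remark}
Let $U=U_1\times\dots\times U_n$, and let the $j$th input of $(A,B)$ be delayed by $\tau_j\in[0,\tau]$. Then condition (ii) is equivalent to $\gamma$-optimizability of $(A,B)$. Necessity is clear. For sufficiency, choose $v\in L^2_\gamma$ that gives an $L^2_\gamma$ trajectory from $e^{A\tau}z_0$, extend it by zero, and take $u_j(t)=v_j(t+\tau_j-\tau)$.
\end{remark}

\section{Luenberger-like observer}\label{observer}

Let $(A,B,\cO_C)$ be a well-posed system with observation operator $C$ and transfer function $G_C$. It need not be regular. For $\mu>0$ and $(z_0,\psi_0)\in\cZ_\mu(Y)=Z\times L^2(0,\mu;Y)$, put $\eta=\cO_C(z_0,u)$ on $(0,\infty)$ and $\eta(-x)=\psi_0(x)$ for $x\in(0,\mu)$. The system with delayed output is
\begin{equation}\label{outsys}
\dot z(t)=Az(t)+Bu(t),\qquad \psi(x,t)=\eta(t-x),\qquad y(t)=\eta(t-\mu).
\end{equation}
By \eqref{W1} and \eqref{W2}, it is a well-posed system with state $X=(z,\psi)$. We denote its operators by $(\cA^\mu,\cB^\mu,\cC^\mu)$. Its transfer function is $e^{-\mu s}G_C(s)$, so it is strictly proper. We seek an observer of the form
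\begin{equation}\label{luen}
\dot{\hat X}(t)=\cA^\mu\hat X(t)+\cB^\mu u(t)+\cF\big[\cC^\mu_\Lambda\hat X(t)-y(t)\big].
\end{equation}

\begin{theorem}\label{obs}
Let $(A,B,\cO_C)$ be well-posed, and let $\mu>0$ and $\gamma\ge0$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $(A,C)$ is $\gamma$-estimatable;
\item[(ii)] $(\cA^\mu,\cC^\mu)$ has a regular $\gamma$-detector;
\item[(iii)] $(\cA^\mu,\cC^\mu)$ has a regular $\gamma$-detector $\cF$ with positive dead time.
\end{itemize}
With $\cF$ as in {\rm(iii)}, the observer \eqref{luen} is a well-posed system with inputs $u$ and $y$. There are $c,\varepsilon>0$ such that, whenever $y$ is the output of \eqref{outsys},
\[
\|\hat X(t)-X(t)\|\le ce^{-(\gamma+\varepsilon)t}\|\hat X(0)-X(0)\|,\qquad t\ge0,
\]
for all initial states and all $u\in L^2_{\rm loc}$.
\end{theorem}

\begin{proof}
By Lemma \ref{dual} in the Appendix, the control system $((\cA^\mu)^*,(\cC^\mu)^*)$ is unitarily equivalent to \eqref{insys} for the pair $(A^*,C^*)$ and the delay $\mu$.

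Assume (i). Theorem \ref{main} gives this control system a regular $\gamma$-stabilizer $\cK$ with positive dead time. Put $\cF=\cK^*$. By Proposition \ref{facts}(d), the dual system has operators $(\cA^\mu,\cF,\cC^\mu)$, and its transfer function satisfies the same dead time estimate. It is therefore strictly proper, and so regular. Its closed-loop semigroup is the adjoint of one with growth bound less than $-\gamma$. This proves (iii), which implies (ii).

Assume (ii). By Proposition \ref{facts}(d), $((\cA^\mu)^*,(\cC^\mu)^*)$ has a well-posed feedback with closed-loop growth bound less than $-\gamma$. The first paragraph of the proof of Theorem \ref{main} does not use regularity. It shows that $(A^*,C^*)$ is $\gamma$-optimizable, which is (i).

Finally, $(\cA^\mu,[\cB^\mu,\cF],\cC^\mu)$ defines a strictly proper system with inputs $(u,v)$. The observer is obtained from it by the feedback $v=\cC^\mu_\Lambda\hat X-y$, and is thus well-posed. The plant state $X$ is a trajectory of the same system with inputs $(u,0)$ and output $y$. Hence $\hat X-X$ is a trajectory with inputs $(0,v)$ and output $v$. By the uniqueness in Proposition \ref{facts}(c),
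\[
\hat X(t)-X(t)=e^{(\cA^\mu+\cF\cC^\mu_\Lambda)t}\big(\hat X(0)-X(0)\big),
\]
and the estimate follows.
\end{proof}

\section{Output feedback}\label{output}

We now consider \eqref{plant} with both delays. Its state is $(z,\phi,\psi)$, where $(z,\phi)$ solves \eqref{insys} and $(z,\psi)$ solves \eqref{outsys} with input $u(\cdot-\tau)$. Its transfer function is $e^{-(\tau+\mu)s}G_C(s)$. By Proposition \ref{facts}(c), its interconnection with any well-posed controller is well-posed.

The usual separation principle \cite{WC} needs an additional regularity hypothesis on the triple formed by the generator, the detector and the stabilizer. We avoid this hypothesis by passing the estimate through a second copy of the plant, which it enters through a bounded operator. Take $\cK_h$ from Theorem \ref{main}, $\cF$ from Theorem \ref{obs}(iii), and a real $\lambda>\omega(A)+\gamma$. The controller has states $\hat X=(\hat z,\hat\psi)$ and $\check X=(\check z,\check\phi)$, and is given by
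\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
\dot{\hat X}=\cA^\mu\hat X+\cB^\mu d+\cF v,\qquad d=\check\phi(\tau,\cdot),\qquad v=\cC^\mu_\Lambda\hat X-y,\\[1mm]
\dot{\check X}=\cA_\tau\check X+\cB_\tau u+(f,0),\qquad f=\lambda(\hat z-\check z),\\[1mm]
u=\cK_{h\Lambda}\check X .
\end{array}\right.
\end{equation}

\begin{theorem}\label{outfb}
Let $(A,B,\cO_C)$ be well-posed, and let $\tau,\mu>0$ and $\gamma\ge0$. A well-posed controller giving \eqref{plant} a closed-loop growth bound less than $-\gamma$ exists if and only if $(A,B)$ is $\gamma$-optimizable and $(A,C)$ is $\gamma$-estimatable. In that case \eqref{ctrl} is such a controller, and it is regular.
\end{theorem}

\begin{proof}
Suppose that the two conditions hold. Regard the $\hat X$-equation as a system with inputs $(d,v)$ and outputs $(\cC^\mu_\Lambda\hat X,\hat z)$. Regard the $\check X$-equation as a system with inputs $(u,f)$ and outputs $(\cK_{h\Lambda}\check X,\check\phi(\tau,\cdot),\check z)$. The transfer functions from $d$ and $v$ to $\cC^\mu_\Lambda\hat X$, and from $u$ to $\cK_{h\Lambda}\check X$ and $\check\phi(\tau,\cdot)$, decay exponentially in $\re s$. Every other entry involves a bounded control or observation operator, so Proposition \ref{facts}(e) applies to it. By Proposition \ref{facts}(a), both systems are well-posed and strictly proper. The connections in \eqref{ctrl} form a bounded static feedback on their direct sum. Thus the controller is strictly proper, and hence regular.

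Consider any closed-loop trajectory. For $t\ge\tau$ we have $\check\phi(\cdot,t)=\phi(\cdot,t)$ and $d(t)=u(t-\tau)$. Theorem \ref{obs}, applied from time $\tau$, gives $\hat X-(z,\psi)\in L^2_\gamma$. For $t\ge\tau$, the difference $\check z-z$ is a mild solution of
\[
\frac{d}{dt}(\check z-z)=(A-\lambda)(\check z-z)+\lambda(\hat z-z).
\]
Since $\omega(A-\lambda)<-\gamma$, we get $\check z-z\in L^2_\gamma$, and therefore $f\in L^2_\gamma$. Now $\check X$ is a trajectory of the closed-loop system of Theorem \ref{main} with the additional input $f$. Proposition \ref{facts}(f) gives $\check X,u\in L^2_\gamma$, and so $z,\phi\in L^2_\gamma$. By \eqref{W1} and \eqref{W2},
\[
\|\psi(\cdot,t)\|\le c_\mu\big(\|z(t-\mu)\|+\|u\|_{L^2(t-\mu-\tau,t-\tau)}\big),\qquad t\ge\mu .
\]
Thus $\psi$, and then $\hat X$, belong to $L^2_\gamma$. Datko's theorem shows that the closed-loop growth bound is less than $-\gamma$.

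Conversely, suppose that some well-posed controller gives a closed-loop semigroup $\mathbb T$ with growth bound less than $-\gamma$. Start the plant at $(z_0,0,0)$ and the controller at $0$. Then $z,\phi\in L^2_\gamma$, so $u\in L^2_\gamma$. Hence $(A,B)$ is $\gamma$-optimizable.

Next, let $y^0$ be the plant output for the same initial state and $u=0$. Add the external signal $-y^0$ to the controller input. By uniqueness, the controller stays at rest and $z(t)=e^{At}z_0$. Well-posedness of the closed loop gives, for each $T>0$,
\[
\|e^{AT}z_0\|\le\|\mathbb T(T)\|\,\|z_0\|+c_T\|y^0\|_{L^2(0,T)}.
\]
Here $\|y^0\|_{L^2(0,T)}\le\|\cO_C(z_0,0)\|_{L^2(0,T)}$. Choose $T$ with $e^{\gamma T}\|\mathbb T(T)\|\le1/4$. Lemma \ref{weakobs} in the Appendix shows that $(A,C)$ is $\gamma$-estimatable.
\end{proof}

\begin{remark}
The necessity of optimizability and estimatability for dynamic stabilization goes back to \cite{WR}. The existence of stabilizing controllers can also be approached through coprime factorizations \cite{CO,Mik07}. Theorem \ref{outfb} adds a regular, observer-based controller, with no hypothesis linking $\cK_h$ to $\cF$.
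\end{remark}

\section{Application to 1-D half-wave equation}\label{appl}

We illustrate the design by starting from a stabilizer that is not regular. Let $\Delta_N$ be the Neumann Laplacian on $(0,\pi)$, and consider
\[
z_t(\sigma,t)=i(-\Delta_N)^{1/2}z(\sigma,t)+\delta_0(\sigma)u(t-\tau),\qquad\tau>0,
\]
in $L^2(0,\pi)$, where $\delta_0$ is the Dirac mass at $0$. Expand $z$ in cosines and rescale the coefficients. Up to an equivalent norm, the equation becomes
\begin{equation}\label{modes}
\dot z_n(t)=inz_n(t)+u(t-\tau),\qquad n=0,1,2,\dots,
\end{equation}
in $Z=\ell^2$. Thus $A=\operatorname{diag}(in)$ and $B=(1,1,\dots)^\top$. By Parseval's identity on $(0,2\pi)$, $B$ is admissible and $(A,B)$ is exactly controllable. Theorem \ref{main} therefore applies for every $\gamma\ge0$.

To compute the feedback, fix $\theta>\gamma$ and put
\[
M(s)=\frac{\Gamma(is+i\theta)}{\Gamma(is)},\qquad G=1-\frac1M,\qquad
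Kz=\sum_{n\ge0}k_nz_n,\qquad k_n=\frac{i\,(1-i\theta)_n}{n!\,\Gamma(i\theta)},
\]
where $(\cdot)_n$ is the rising factorial. No $k_n$ vanishes, and $|k_n|$ has a positive limit by Stirling's formula. So $K$ is admissible and $(A,K)$ is exactly observable in time $2\pi$.

Expanding $(1-t)^{q-1}$ in Euler's beta integral and differentiating in $p$, we obtain
\[
\frac{\partial}{\partial p}\frac{\Gamma(p)}{\Gamma(p+q)}=-\frac1{\Gamma(q)}\sum_{n\ge0}\frac{(1-q)_n}{n!\,(p+n)^2}.
\]
This holds first for $\re p,\re q>0$. By analytic continuation it holds for $\re q>-1$ and $p\notin\{0,-1,\dots\}$. Taking $p=is$ and $q=i\theta$ gives $G'(s)=-K(s-\tilde A)^{-2}B$.

We next bound $M$, still writing $p=is$. As $|p|\to\infty$ in $\re p\ge0$, Stirling's formula gives $M=p^{i\theta}(1+o(1))$. In $\re p\le0$, the reflection formula gives
\[
M=\frac{\Gamma(1-p)}{\Gamma(1-p-i\theta)}\cdot\frac{\sin\pi p}{\sin\pi(p+i\theta)}.
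\]
For large $|p|$, the modulus of the first factor is bounded above and away from zero. The second factor is bounded for $\im p\ge-\gamma$, and bounded away from zero for $\im p\ge1$. Moreover, $M$ is holomorphic on $\C_{-\theta}$ and has no zeros in $\C_0$. Since $\im p=\re s$, it follows that $M$ is bounded on $\C_{-\gamma}$ and that $1/M$ is bounded on $\C_1$.

By Proposition \ref{facts}(a), $K$ and $G$ define a well-posed output $\cO$. The operator $I$ is an admissible feedback for it, and the closed-loop transfer function is $M-1$. The closed loop is exactly controllable and exactly observable, since admissible feedback preserves both properties. By \cite{WR}, an optimizable and estimatable well-posed system whose transfer function is bounded and holomorphic on $\C_0$ is exponentially stable. Applying this after a shift by $\gamma$, we see that the closed-loop growth bound is less than $-\gamma$.

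On the positive real axis,
\[
M(\lambda)=e^{-\pi\theta/2}\lambda^{i\theta}(1+o(1))\quad\text{as }\lambda\to+\infty .
\]
Hence $G(\lambda)$ has no limit, and $(A,B,K)$ is not regular. This $K$ cannot be used in \cite[Theorem 5.1]{Feng}, but it can be used in Section \ref{input}. With $\chi$ as in \eqref{chi}, $h$ as in \eqref{hrange} and $a=\ell_2/h$, we obtain
\[
R(s)=\int_\R g_\chi(\xi)\frac{\Gamma(is-a\xi+i\theta)}{\Gamma(is-a\xi)}\,d\xi,\qquad
H(s)=1-R(s)\frac{\Gamma(is)}{\Gamma(is+i\theta)}.
\]

Let $\mathbf H$ be the causal operator with transfer function $H$, and let $e_n$ be the $n$th unit vector of $\ell^2$. For the initial state $(e_n,0)$ and zero input, $w(t)=-k_ne^{in(t+\tau)}$ for $t>-\tau$, so the output \eqref{Oh} is $k_nR(in)e^{in(t+\tau)}$. For $z_0=0$, the output is $\mathbf Hu$, where $u$ is the extended input. By Remark \ref{steps}, the feedback law is
\begin{equation}\label{law}
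u(t+r)=\sum_{n\ge0}k_nR(in)e^{in(\tau+r)}z_n(t)+\big(\mathbf H[\mathbf 1_{(t-\tau,t)}u]\big)(t+r),\qquad0<r<\kappa h,
\end{equation}
where the series converges in $L^2$ with respect to $r$. By Theorem \ref{main}, the law \eqref{law} is regular and gives \eqref{modes} a closed-loop growth bound less than $-\gamma$ in $\ell^2\times L^2(0,\tau)$.

\section{Appendix}

\begin{lemma}\label{dual}
Define the unitary operator $V(\zeta,\phi)=(\zeta,\phi(\mu-\cdot))$ on $\cZ_\mu(Y)$. It maps the solutions of \eqref{insys}, for the pair $(A^*,C^*)$ and the delay $\mu$, onto the trajectories of $((\cA^\mu)^*,(\cC^\mu)^*)$ with the same input.
\end{lemma}

\begin{proof}
Let $(\zeta,\phi)$ be such a solution, with input $v$ extended by $v(-x)=\phi_0(x)$. Let $z$, $\psi$, $\eta$ and $y$ be given by \eqref{outsys} with $u=0$. The duality between admissible observation and control gives
\[
\langle z_0,\zeta(t)\rangle=\langle e^{At}z_0,\zeta_0\rangle+\int_0^t\langle\eta(t-r),v(r-\mu)\rangle\,dr .
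\]
We claim that
\begin{equation}\label{pair}
\big\langle(z_0,\psi_0),V(\zeta(t),\phi(\cdot,t))\big\rangle
=\big\langle(z(t),\psi(\cdot,t)),V(\zeta_0,\phi_0)\big\rangle+\int_0^t\langle y(t-r),v(r)\rangle\,dr .
\end{equation}
Indeed, both sides equal
\[
\langle e^{At}z_0,\zeta_0\rangle+\int_{-\mu}^t\langle\eta(t-\mu-r),v(r)\rangle\,dr .
\]
To obtain the left side, split this integral at $r=t-\mu$. To obtain the right side, split it at $r=0$. Since $(z_0,\psi_0)$ is arbitrary, \eqref{pair} is the weak form of the variation of constants formula for $((\cA^\mu)^*,(\cC^\mu)^*)$.
\end{proof}

The next lemma is one direction of the weak observability criterion of \cite{TWX}. We include a proof for admissible $C$.

\begin{lemma}\label{weakobs}
Let $C$ be admissible for $e^{At}$ and let $T>0$. Let $\Psi\in\cL(Z,L^2(0,T;Y))$ be the extension of $z\mapsto Ce^{A\cdot}z$. Suppose that
\[
e^{\gamma T}\|e^{AT}z\|\le\tfrac14\|z\|+c\|\Psi z\|\qquad\text{for all }z\in Z .
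\]
Then $(A,C)$ is $\gamma$-estimatable.
\end{lemma}

\begin{proof}
The hypothesis implies $\|e^{\gamma T}e^{AT}z\|^2\le\|z/2\|^2+\|2c\Psi z\|^2$. So the map $(z/2,2c\Psi z)\mapsto e^{\gamma T}e^{AT}z$ extends to a contraction $[D_1,D_2]$ from $Z\times L^2(0,T;Y)$ to $Z$. Taking adjoints, we get
\[
e^{A^*T}\zeta-\Psi^*\big(2ce^{-\gamma T}D_2^*\zeta\big)=\tfrac12e^{-\gamma T}D_1^*\zeta,\qquad\zeta\in Z .
\]
Now $\Psi^*f$ is the state of $(A^*,C^*)$ reached at time $T$ from $0$ with the input $f(T-\cdot)$. Thus every $\zeta$ can be steered in time $T$, by an input of norm at most $2c\|\zeta\|$, to a state of norm at most $\frac12e^{-\gamma T}\|\zeta\|$. Repeat this on the intervals $(nT,(n+1)T)$. On the $n$th interval, the $L^2$ norms of the input and the state are $O(2^{-n}e^{-\gamma nT})$. Both therefore belong to $L^2_\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Artstein} Z. Artstein, Linear systems with delayed controls: a reduction, \emph{IEEE Trans. Automat. Control} 27 (1982), 869--879.

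\bibitem{CO} R. F. Curtain and M. R. Opmeer, Normalized doubly coprime factorizations for infinite-dimensional linear systems, \emph{Math. Control Signals Systems} 18 (2006), 1--31.

\bibitem{CW89} R. F. Curtain and G. Weiss, Well posedness of triples of operators (in the sense of linear systems theory), in \emph{Control and Estimation of Distributed Parameter Systems}, Birkh\"auser, 1989, 41--59.

\bibitem{DTV} I. A. Djebour, T. Takahashi and J. Valein, Feedback stabilization of parabolic systems with input delay, arXiv:2004.08135.

\bibitem{Feng} H. Feng, Delay compensation for regular linear systems, arXiv:2009.02046.

\bibitem{GM} B.-Z. Guo and Z.-D. Mei, Output feedback stabilization for a class of first-order equation setting of collocated well-posed linear systems with time delay in observation, \emph{IEEE Trans. Automat. Control} 65 (2020), 2612--2618.

\bibitem{Krstic} M. Krstic, Control of an unstable reaction-diffusion PDE with long input delay, \emph{Systems Control Lett.} 58 (2009), 773--782.

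\bibitem{KS} M. Krstic and A. Smyshlyaev, Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays, \emph{Systems Control Lett.} 57 (2008), 750--758.

\bibitem{LP} H. Lhachemi and C. Prieur, Feedback stabilization of a class of diagonal infinite-dimensional systems with delay boundary control, arXiv:1902.05086.

\bibitem{MWY} Y. Ma, L. Wang and H. Yu, Rapid stabilizability of infinite-dimensional control systems with time delays, arXiv:2601.22819.

\bibitem{MO} A. Z. Manitius and A. W. Olbrot, Finite spectrum assignment problem for systems with delays, \emph{IEEE Trans. Automat. Control} 24 (1979), 541--553.

\bibitem{MG} Z.-D. Mei and B.-Z. Guo, Stabilization for infinite-dimensional linear systems with bounded control and time delayed observation, \emph{Systems Control Lett.} 134 (2019), 104532.

\bibitem{Mik06} K. M. Mikkola, State-feedback stabilization of well-posed linear systems, \emph{Integral Equations Operator Theory} 55 (2006), 249--271.

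\bibitem{Mik07} K. M. Mikkola, Coprime factorization and dynamic stabilization of transfer functions, \emph{SIAM J. Control Optim.} 45 (2007), 1988--2010.

\bibitem{MM} S. Mondi\'e and W. Michiels, Finite spectrum assignment of unstable time-delay systems with a safe implementation, \emph{IEEE Trans. Automat. Control} 48 (2003), 2207--2212.

\bibitem{PT} C. Prieur and E. Tr\'elat, Feedback stabilization of a 1-D linear reaction-diffusion equation with delay boundary control, \emph{IEEE Trans. Automat. Control} 64 (2019), 1415--1425.

\bibitem{Smith} O. J. M. Smith, A controller to overcome dead time, \emph{ISA J.} 6 (1959), 28--33.

\bibitem{Staffans} O. J. Staffans, \emph{Well-Posed Linear Systems}, Cambridge University Press, 2005.

\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.

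\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{W89} G. Weiss, Admissibility of unbounded control operators, \emph{SIAM J. Control Optim.} 27 (1989), 527--545.

\bibitem{W94a} G. Weiss, Transfer functions of regular linear systems. Part I: characterizations of regularity, \emph{Trans. Amer. Math. Soc.} 342 (1994), 827--854.

\bibitem{W94b} G. Weiss, Regular linear systems with feedback, \emph{Math. Control Signals Systems} 7 (1994), 23--57.

\bibitem{WC} G. Weiss and R. F. Curtain, Dynamic stabilization of regular linear systems, \emph{IEEE Trans. Automat. Control} 42 (1997), 4--21.

\bibitem{WR} G. Weiss and R. Rebarber, Optimizability and estimatability for infinite-dimensional linear systems, \emph{SIAM J. Control Optim.} 39 (2000), 1204--1232.

\bibitem{WW} M. Weiss and G. Weiss, Optimal control of stable weakly regular linear systems, \emph{Math. Control Signals Systems} 10 (1997), 287--330.

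\end{thebibliography}

\end{document}
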